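\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Online Basestation Allocation with General Degree-Dependent Utilities under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online allocation of $n$ mobile users to $m\ge2$ basestations is studied when the utility of each user at each basestation is an arbitrary non-negative, non-increasing function of the number of users who finally share that basestation. The functions are adversarial, the arrival order is uniformly random, $n$ is known, and every user must be allocated on arrival. No concavity, submodularity or bounded range is assumed. We give an algorithm with competitive ratio at most $66m/(m-1)$, and a polynomial-time version with ratio at most $104m/(m-1)$. When the offline optimum is known to be at least $k\ge1$ times the weight of the best matching of users to basestations, we show that the optimal competitive ratio is $\frac{m}{m-1}(1+\Theta(k^{-1/3}))$. If one earlier user may be reassigned at each arrival, it is $1+\Theta(k^{-1/2})$. The implied constants are absolute, and the algorithms attaining these two rates run in polynomial time for fixed $m$.
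\end{abstract}

\section{Introduction}
A basestation divides its resources among its users, so each association decision affects everyone already in the cell. Much of the literature on user association therefore maximizes a utility of the resulting rates, with the user population or its statistics given in advance \cite{Kim,Ye,Beth}.

Thangaraj and Vaze \cite{TV} asked what can be achieved without such information. In their model, users with arbitrary rates arrive one by one, each is allocated irrevocably, and basestations share time equally. For the sum-rate, they showed that deterministic algorithms have competitive ratio $n$ under adversarial order. Under uniformly random order, their HideAndSeek algorithm has ratio at most $8m/(m-1)$. It sets one random basestation aside, matches at most one user to each of the others, and sends all remaining users to the one set aside.

This approach works because the sum-rate never exceeds the weight of the best matching, so that one user per cell is enough. Most other objectives behave differently. If utility has diminishing returns in the rate, or if users need a minimum rate, a good allocation places many users in a cell, and a matching can lose a factor of order $n$. The right number of users for a cell is then unknown and depends on the choices made in the other cells. Once it is exceeded, the damage cannot be undone.

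We study the problem for all utilities of this kind at once. Each user brings, for each basestation, its own non-negative, non-increasing function of the number of users there. These are the player-specific congestion payoffs of Milchtaich \cite{Mil}. Blumrosen and Dobzinski \cite{BD} studied the offline maximization of welfare in congestion games through combinatorial auctions.

Several neighboring online problems are well understood:
(a) Weighted matching in random order has optimal ratio $e$ \cite{KP,KRTV13}.
(b) For the $k$-secretary problem and for packing programs with \emph{given} capacities, the relative loss decays as the inverse square root of the capacity \cite{Kle,AWY,KRTV14}. This improves on learning prices from a single sample \cite{DH}, and there are related results for concave objectives \cite{AD}.
(c) Monotone submodular welfare admits constant ratios \cite{KMZ,KK}, and submodularity has been applied to online user association \cite{AP}.
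(d) Selecting one set under general downward-closed constraints admits ratio $O(\log n)$, even for a maximum of additive objectives \cite{RS}, but no constant ratio \cite{BIK}.
Our objective is neither submodular nor concave, and its capacities are not given. To our knowledge, no constant ratio was known for it.

All our results assume uniformly random order and known $n$. They are the following.
\begin{itemize}
\item For all non-negative, non-increasing utilities, a competitive ratio of $66m/(m-1)$ is achievable, and $104m/(m-1)$ is achievable in polynomial time (Theorem \ref{thm:const}).

\item Suppose that the offline optimum is known to be at least $k\ge1$ times the weight of the best matching. Then the optimal ratio is $\frac{m}{m-1}(1+\Theta(k^{-1/3}))$ (Theorem \ref{thm:main}). So the factor $m/(m-1)$ in \cite{TV} is exactly the limiting cost of irrevocable online allocation, and the square-root rate of packing programs is not attainable.

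\item With one reassignment per arrival, as in \cite{TV}, the optimal ratio on the same instances is $1+\Theta(k^{-1/2})$ (Theorem \ref{thm:re}). This algorithm need not know $k$.

\item If users may have unequal scheduling priorities, no constant ratio is possible for irrevocable allocation (Proposition \ref{prop:unequal}).
\end{itemize}
The algorithms for the two tight rates run in polynomial time when $m$ is fixed.

The main step is to show that cell sizes chosen on a sample remain good for the other users. A union bound over all choices of sizes would cost a factor $m\log n$ times the largest utility. We instead bound the error in terms of the weight of a single matching, with no logarithmic factor.

\section{Basestation Allocation Problem: Model and Preliminaries}
Let $N=\{1,\ldots,n\}$ be the set of users, with $n\ge2$, and let there be $m\ge2$ basestations. For each user $i$ and basestation $j$, we are given numbers
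$$u_{ij}(1)\ge u_{ij}(2)\ge\cdots\ge u_{ij}(n)\ge0,$$
and we set $u_{ij}(0)=u_{ij}(1)$ for convenience. An allocation is a partition $\{M_j\}$ of $N$. The \emph{degree} of basestation $j$ is $|M_j|$, and the utility of the allocation is
$$\sum_{j=1}^m\sum_{i\in M_j}u_{ij}(|M_j|).$$

\subsection{Offline versus online allocation}
Let $\OPT$ be the largest utility of any allocation. We assume $\OPT>0$. An online algorithm knows $n$ and $m$, and sees the users in uniformly random order. When a user arrives, its $m$ functions are revealed and it must be allocated. Except in Section \ref{sec:re}, this decision is final. If $\ALG$ is the utility obtained, the competitive ratio is the supremum of $\OPT/\E[\ALG]$ over instances. The expectation is over the order and the algorithm's random choices.

Let $w_{ij}=u_{ij}(1)$, and let $\mu$ be the maximum weight of a matching between users and basestations under the weights $w_{ij}$. We call $\OPT/\mu$ the \emph{occupancy} of the instance. For $k\ge1$, let $\eta^*(m,k)$ be the infimum of the competitive ratios of randomized online algorithms on instances with $m$ basestations, any number of users, and occupancy at least $k$. The algorithm may depend on $k$, and its running time is unrestricted. Note that $\eta^*(m,k)$ is non-increasing in $k$.

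\subsection{Utility functions}
Suppose that user $i$ has rate $R_{ij}$ when alone at basestation $j$. Equal time-sharing gives
\begin{equation}\label{eq:ts}
u_{ij}(d)=\phi_i(R_{ij}/d),
\end{equation}
where $\phi_i$ is any non-negative, non-decreasing function of the rate. The sum-rate of \cite{TV} is the case $\phi_i(x)=x$. Other examples are $\log(1+x)$, the $\alpha$-fair utilities with $\alpha<1$, sigmoids, and step functions expressing rate requirements. The utility $\log x$ takes negative values and is not covered. The factor $1/d$ may be replaced by any non-negative, non-increasing function, for instance to model scheduling gains.

If all utilities are at most $1$, then $\mu\le m$. In particular, when the objective is the number of satisfied users, the occupancy is at least the optimal number of satisfied users per basestation.

\subsection{Allocation with prescribed degrees}
For $T\subseteq N$, $d\in\{0,\ldots,n\}^m$ and $c\in[0,\infty)^m$, define
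$$\LP(T,d,c)=\max\Big\{\sum_{i\in T}\sum_j u_{ij}(d_j)x_{ij}:\ x\ge0,\ \sum_jx_{ij}\le1,\ \sum_{i\in T}x_{ij}\le c_j\Big\}.$$
We call $u_{ij}(d_j)$ the weight of $(i,j)$ under $d$. If basestation $j$ ends with degree at most $d_j$, each of its users receives at least this weight. For integral $c$ the program has an integral optimum. If also $\sum_jc_j=|T|$, this optimum can be taken to place exactly $c_j$ users at each $j$. By duality,
\begin{equation}\label{eq:dual}
\LP(T,d,c)=\min_{\lambda\ge0}\Big\{\sum_jc_j\lambda_j+\sum_{i\in T}a_i(d,\lambda)\Big\},\qquad
a_i(d,\lambda)=\max_j\,(u_{ij}(d_j)-\lambda_j)^+ .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold for every instance.
\begin{enumerate}
\item[(a)] $\mu/2\le\OPT\le n\mu$.
\item[(b)] If $c'\ge0$ and $c'_j\ge c_j-1$ for all $j$, then $\LP(T,d,c')\ge\LP(T,d,c)-\mu$.
\item[(c)] Let $M_1,\ldots,M_m$ be disjoint sets of users, and let $\bar u_j$ be the average of $u_{ij}(d_j)$ over $M_j$, or $0$ if $M_j$ is empty. If $V=\sum_j\bar u_j|M_j|$, then $\sum_j\bar u_j\sqrt{|M_j|}\le\sqrt{V\mu}$.
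\item[(d)] There are $p_j,q_i\ge0$ with $w_{ij}\le p_j+q_i$ for all $i,j$ and $\sum_jp_j+\sum_iq_i=\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a maximum weight matching, some basestation contributes at most $\mu/m$. Sending all unmatched users there gives utility at least $\mu-\mu/m$. Also, no user can receive more than $\mu$. This proves (a). For (b), scale down each column of an optimal $x$ just enough to meet $c'$. The part removed is a fractional matching, and so has weight at most $\mu$. For (c), the best users of the non-empty sets $M_j$ form a matching, so $\sum_j\bar u_j\le\mu$, as observed in \cite{TV}. Now apply the Cauchy--Schwarz inequality. Part (d) is duality for bipartite matching.
\end{proof}

\subsection{Encoding sets of users}
Fix $p$ and $q$ as in Lemma \ref{lem:basic}(d). They are used only in the analysis. Define
$$v_{ij}(d)=\min\{u_{ij}(d),p_j\},\qquad C_j(d,\tau)=\{i\in N:v_{ij}(d)>\tau\}.$$
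Then $v_{ij}(d)\le u_{ij}(d)\le v_{ij}(d)+q_i$, and $C_j(d,\tau)$ is empty for $\tau\ge p_j$.

For fixed $j$ and $\tau$, the sets $C_j(d,\tau)$ shrink as $d$ grows. Sort the users in decreasing order of the number of values $d$ for which they belong to $C_j(d,\tau)$, breaking ties by index. We call the result \emph{list $(j,\tau)$}. Every $C_j(d,\tau)$ is an initial segment of this list.

Let $J$ be a set of basestations and $g\ge1$ an integer block size. A \emph{code} is a family $(\tau_j,n_j)_{j\in J}$ of thresholds $\tau_j$ and integers $n_j\ge0$. It is decoded into a set $B$ as follows. Start with $B=\emptyset$. For each $j\in J$ in increasing order, add the first $gn_j$ users of list $(j,\tau_j)$ that are not yet in $B$, or all of them if fewer remain. A code does not mention the degrees, and this is what removes the dependence on $n$ from our bounds.

\begin{lemma}\label{lem:code}
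Let $C=\bigcup_{j\in J}C_j(d_j,\tau_j)$. There is a code with thresholds $\tau_j$ whose decoded set $B$ satisfies
$$C\subseteq B,\qquad |B\setminus C|\le(g-1)|J|,\qquad g\sum_{j\in J}n_j\le|C|+(g-1)|J|.$$
\end{lemma}
\begin{proof}
When $j$ is reached, let $s_j$ be the number of users of $C_j(d_j,\tau_j)$ not yet in $B$. They form an initial segment of what remains of the list. Taking $n_j=\lceil s_j/g\rceil$ adds all of them and at most $g-1$ others. Finally, $\sum_js_j\le|C|$.
\end{proof}

\section{Bounds on the Competitive Ratio}
The algorithms of this section begin with the hiding step of \cite{TV}. To \emph{hide} a basestation means to choose $j_0$ uniformly at random and treat every $u_{ij_0}$ as zero. Users can then be sent to $j_0$ at no further cost. Writing $\OPT'$ and $\mu'$ for the modified instance, we have
\begin{equation}\label{eq:hide}
\OPT'\le\OPT,\qquad \mu'\le\mu,\qquad \E[\OPT']\ge\frac{m-1}{m}\OPT .
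\end{equation}
The true utility of an allocation is at least its modified utility. Throughout, $S$ denotes a set of test users and $\bar S=N\setminus S$.

\subsection{Case I: Arbitrary occupancy}
Let $F(T,d)=\LP(T,d,d)$. We first show that no degree vector does much better on the test users than on the others, up to an expected error of order $\mu$.

\begin{lemma}\label{lem:coarse}
If each user belongs to $S$ independently with probability $1/3$, then
$$\E\Big[\max_d\big(F(S,d)-4F(\bar S,d)\big)\Big]\le4\mu .$$
\end{lemma}
\begin{proof}
For $\theta>0$, let $J_\theta=\{j:p_j>\theta\}$. For $j\in J_\theta$, let $G_j(\theta)$ consist of $\theta$ and those of the numbers $p_j/2,p_j/4,\ldots$ that exceed $\theta$. Let $\mathcal B_\theta$ be the family of all sets $\bigcup_{j\in J}C_j(d_j,\tau_j)$ with $J\subseteq J_\theta$, $\tau_j\in G_j(\theta)$ and $d$ arbitrary. Put
$$Z_\theta=\max_{B\in\mathcal B_\theta}\big(|B\cap S|-2|B\cap\bar S|\big)\ge0,\qquad Z=\int_0^\infty Z_\theta\,d\theta .$$
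For a fixed set $B$,
$$\E\big[2^{|B\cap S|-2|B\cap\bar S|}\big]=\Big(\frac13\cdot2+\frac23\cdot\frac14\Big)^{|B|}=(5/6)^{|B|}.$$
By Lemma \ref{lem:code} with $g=1$, each $B\in\mathcal B_\theta$ is decoded from a code on $J_\theta$ with $\sum_jn_j\le|B|$. Here we use the pair $(\theta,0)$ for $j\notin J$. Summing over codes gives
$$\E[2^{Z_\theta}]\le\prod_{j\in J_\theta}\Big(|G_j(\theta)|\sum_{n_j\ge0}(5/6)^{n_j}\Big)=\prod_{j\in J_\theta}6|G_j(\theta)| .$$
We have $|G_j(\theta)|=t$ for $2^{-t}p_j\le\theta<2^{1-t}p_j$, so its average over $(0,p_j)$ is $2$. Applying Jensen's inequality twice,
\begin{equation}\label{eq:Z}
\E[Z]\le\sum_j\int_0^{p_j}\log_2\big(6|G_j(\theta)|\big)\,d\theta\le(\log_212)\sum_jp_j .
\end{equation}

Now fix $S$ and $d$, and let $\lambda$ attain the minimum in \eqref{eq:dual} for $F(\bar S,d)$. Choose $\hat\lambda_j\in[2\lambda_j,4\lambda_j]$, taking it to be $p_j$ times an integer power of $2$ whenever $p_j\lambda_j>0$. Let $y_i$ be the largest $v_{ij}(d_j)$ among those $j$ with $v_{ij}(d_j)>\hat\lambda_j$, or $0$ if there is none. Then
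$$a_i(d,\hat\lambda)\le y_i+q_i,\qquad y_i\le2a_i(d,\lambda),$$
where the second inequality holds because $v>2\lambda_j$ implies $v\le2(v-\lambda_j)$. Moreover,
$$\{i:y_i>\theta\}=\bigcup_jC_j\big(d_j,\max\{\hat\lambda_j,\theta\}\big)\in\mathcal B_\theta,$$
since the terms with threshold at least $p_j$ are empty. Integrating over $\theta$ gives $\sum_{i\in S}y_i\le2\sum_{i\in\bar S}y_i+Z$. Using $\hat\lambda$ in \eqref{eq:dual},
$$F(S,d)\le4\sum_jd_j\lambda_j+4\sum_{i\in\bar S}a_i(d,\lambda)+Z+\sum_iq_i=4F(\bar S,d)+Z+\sum_iq_i .$$
The last two terms do not depend on $d$, and by \eqref{eq:Z} their expectation is at most $4\mu$.
\end{proof}

We use two known results.

\begin{lemma}[\cite{KRTV13}]\label{lem:match}
Suppose that the $h$ vertices on one side of a weighted bipartite graph arrive in uniformly random order with their edges, and $h$ is known. A polynomial-time online algorithm finds a matching whose expected weight is at least $1/e-1/h$ times the maximum.
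\end{lemma}
By inserting zero-weight vertices at random positions, we may assume that $h\ge1000$, so that this factor is at least $0.366$.

\begin{lemma}[\cite{Feige}]\label{lem:xos}
Let each of the set functions $f_1,\ldots,f_m$ be a maximum of non-negative additive functions. Suppose that, for any non-negative item prices, a set maximizing $f_j$ minus total price can be found in polynomial time. Then a randomized polynomial-time algorithm finds a partition $\{T_j\}$ for which $\E[\sum_jf_j(T_j)]$ is at least $1-1/e$ times the maximum.
\end{lemma}

\noindent{\bf HideAndMatch Algorithm}
\begin{enumerate}
\item Hide a basestation $j_0$ and toss a fair coin.
\item On heads, run the algorithm of Lemma \ref{lem:match} on all users, with weights $w_{ij}$.
\item On tails, draw $r$ from the binomial distribution with parameters $n$ and $1/3$. Send the first $r$ users to $j_0$ and call this set $S$. Find $\hat d$ maximizing $F(S,d)$. Run the algorithm of Lemma \ref{lem:match} on the later users, with $\hat d_j$ copies of basestation $j$ and weights $u_{ij}(\hat d_j)$.
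\item In both cases, send every unmatched user to $j_0$ on arrival.
\end{enumerate}

\begin{theorem}\label{thm:const}
For non-negative, non-increasing utilities and uniformly random order, HideAndMatch has competitive ratio at most $66m/(m-1)$. With an approximate choice of $\hat d$, it runs in polynomial time and has ratio at most $104m/(m-1)$.
\end{theorem}
\begin{proof}
Fix $j_0$ and work in the modified instance. Heads yields expected utility at least $0.366\mu'$.

On tails, each user is in $S$ independently with probability $1/3$. Restricting an optimal allocation to $S$ shows that $\E[F(S,\hat d)]\ge\OPT'/3$. By Lemma \ref{lem:coarse},
$$\E[F(\bar S,\hat d)]\ge\OPT'/12-\mu'.$$
Given $S$ and $\hat d$, the later users arrive in uniformly random order, and each $j\ne j_0$ ends with degree at most $\hat d_j$. So tails yields at least $0.366(\OPT'/12-\mu')$. The average of the two cases is at least $0.366\,\OPT'/24\ge\OPT'/66$. Averaging over $j_0$ with \eqref{eq:hide} proves the first claim.

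For the second claim, we view the choice of $\hat d$ as an auction, in the spirit of \cite{BD}. For $T\subseteq S$, define
$$f_j(T)=\max_{A\subseteq T}\sum_{i\in A}u_{ij}(|A|)=\max_{A\subseteq S}\sum_{i\in A\cap T}u_{ij}(|A|).$$
The two expressions agree by monotonicity, and the second is a maximum of additive functions. Given prices, a best set is found by trying each size $s$ and taking the $s$ users with the largest values of $u_{ij}(s)$ minus price. The maximum of $\sum_jf_j(T_j)$ over partitions of $S$ is at least $\max_dF(S,d)$.

Apply Lemma \ref{lem:xos}, and let $\hat d_j$ be the size of a maximizing subset $A\subseteq T_j$. Then $F(S,\hat d)\ge\sum_jf_j(T_j)$. The argument above therefore holds with $\OPT'$ multiplied by $1-1/e$, and $0.366(1-1/e)/24>1/104$.
\end{proof}

\subsection{Case II: Large occupancy}
We now determine the optimal ratio as a function of the occupancy.

\begin{theorem}\label{thm:main}
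There are absolute constants $K_1,K_2>0$ such that, for all $m\ge2$ and $k\ge1$,
$$\frac{m}{m-1}\big(1+K_1k^{-1/3}\big)\le\eta^*(m,k)\le\frac{m}{m-1}\big(1+K_2k^{-1/3}\big).$$
The lower bound holds even for the time-sharing utilities \eqref{eq:ts} with step functions $\phi_i$.
\end{theorem}

For the upper bound, we need nearly lossless replacements for Lemmas \ref{lem:coarse} and \ref{lem:match}.

\subsubsection{Filling prescribed degrees}
Let a set $T$ of $h$ users arrive in uniformly random order. Fix $d$, and fix integers $c_j\ge0$ with sum $h$. Give basestation $j$ exactly $c_j$ \emph{slots}, each of weight $u_{ij}(d_j)$ to user $i$. The following procedure combines re-solving on the users seen so far \cite{KRTV13,KRTV14} with the idea of keeping the free slots uniformly random, which is due to Gupta, Guruganesh, Peng and Wajc \cite{GGPW}.

At the $t$-th arrival, the procedure $\mathrm{Fill}(d,c)$ does the following.
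\begin{enumerate}
\item Let $T_t$ be the set of the first $t$ users, and let $A_t$ be the set of the $h-t+1$ free slots.
\item Find a maximum weight $x\ge0$ on $T_t\times A_t$ with row sums $1/t$ and column sums $1/(h-t+1)$. Take the optimum of least Euclidean norm, so that $x$ depends only on the two sets.
\item Give slot $s$ to the current user $i$ with probability $tx_{is}$.
\end{enumerate}

\begin{lemma}\label{lem:fill}
Let $V=\LP(T,d,c)$. Then $\mathrm{Fill}(d,c)$ places exactly $c_j$ users at each basestation $j$, and collects expected weight at least $V-2\sqrt{V\mu}$.
\end{lemma}
\begin{proof}
We claim that $A_t$ is a uniformly random set of $h-t+1$ slots, independent of $T_{t-1}$. This is clear for $t=1$. Suppose that it holds for $t$. Given the past, the next user is uniform outside $T_{t-1}$. Hence $A_t$ is independent of the pair consisting of $T_t$ and the current user. Given $(T_t,A_t)$, the current user is therefore uniform on $T_t$, and the pair $(i,s)$ is chosen with probability $x_{is}$. By the column sums, the slot used is uniform on $A_t$. This proves the claim for $t+1$.

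It follows that the expected weight collected at step $t$ is the expected optimum of step 2 for independent uniform sets $T_t$ and $A_t$. Let $\{M_j\}$ attain $V$ with $|M_j|=c_j$, and let $\bar u_j$ be the average weight in $M_j$. Let $X_j$ be the fraction of $T_t$ that lies in $M_j$, and $Y_j$ the fraction of $A_t$ that belongs to basestation $j$. Spread mass $\min\{X_j,Y_j\}$ evenly between $T_t\cap M_j$ and the free slots of $j$. This can be completed to a feasible $x$ without losing weight. By symmetry within $M_j$, its expected weight is at least $\sum_j\bar u_j\E[\min\{X_j,Y_j\}]$.

Both $X_j$ and $Y_j$ have mean $c_j/h$. Since the variance of a hypergeometric variable is at most its mean,
$$\E[\min\{X_j,Y_j\}]=\frac{c_j}h-\frac12\E|X_j-Y_j|\ge\frac{c_j}h-\frac12\sqrt{\frac{c_j}h}\Big(\frac1{\sqrt t}+\frac1{\sqrt{h-t+1}}\Big).$$
Summing over $t$ gives total expected weight at least $\sum_j\bar u_j(c_j-2\sqrt{c_j})$. Lemma \ref{lem:basic}(c) completes the proof.
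\end{proof}

\subsubsection{Learning the degrees}
The next lemma is proved in Appendix \ref{app} by applying Lemma \ref{lem:code} at a sequence of block sizes.

\begin{lemma}\label{lem:fine}
Let $S$ be a uniformly random set of $r\ge1$ users, let $\e=r/n$, and let $0<\gamma\le1$. There is a random variable $Z=Z(S)\ge0$ with $\E[Z]\le330\mu/\gamma$ such that, simultaneously for all $d$ and all $\lambda\ge0$,
$$\sum_{i\in S}a_i(d,\lambda)\le\e(1+\gamma)\sum_{i\in N}a_i(d,\lambda)+Z .$$
\end{lemma}

Write $V(T,d)=\LP(T,d,|T|d/n)$. For $1\le r\le n/2$ and $\e=r/n$, the procedure $\mathrm{Learn}(r)$ is as follows. It does not specify where the test users are placed.
\begin{enumerate}
\item Let $S$ be the set of the first $r$ users. Among all degree vectors with $\sum_jd_j=n$, find $\hat d$ maximizing $V(S,d)$.
\item Round each $(1-\e)\hat d_j$ up or down to an integer $c_j$, so that $\sum_jc_j=n-r$. Note that $c_j\le\hat d_j$.
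\item Allocate the later users by $\mathrm{Fill}(\hat d,c)$.
\end{enumerate}
Step 1 needs at most $(n+1)^m$ linear programs.

\begin{prop}\label{prop:learn}
On every instance, $\mathrm{Learn}(r)$ satisfies
\begin{equation}\label{eq:sample}
\E[V(S,\hat d)]\ge\e\,\OPT-\tfrac12\sqrt{\e\mu\,\OPT},
\end{equation}
and the expected weight collected in its third step is at least
\begin{equation}\label{eq:rest}
(1-\e)\OPT-55\sqrt{\mu\,\OPT/\e}.
\end{equation}
\end{prop}
\begin{proof}
Let $\{M_j\}$ be an optimal allocation, with degrees $d_j$ and average utilities $\bar u_j$. Let $X_j=|S\cap M_j|$. Setting $x_{ij}=\min\{1,\e d_j/X_j\}$ for $i\in S\cap M_j$ gives a feasible solution for $V(S,d)$. Its expected weight is
$$\sum_j\bar u_j\E[\min\{X_j,\e d_j\}]\ge\sum_j\bar u_j\big(\e d_j-\tfrac12\sqrt{\e d_j}\big).$$
Lemma \ref{lem:basic}(c) now gives \eqref{eq:sample}.

For \eqref{eq:rest}, we may assume $\OPT>0$. Put $\gamma=\sqrt{165\mu/(\e\,\OPT)}$. If $\gamma\ge1/2$, then \eqref{eq:rest} is negative and there is nothing to prove. Otherwise, let $\lambda$ attain the minimum in \eqref{eq:dual} for $V(\bar S,\hat d)$, and write $a(T)=\sum_{i\in T}a_i(\hat d,\lambda)$. Since $\e\le1/2$, Lemma \ref{lem:fine} gives
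$$\e(1+\gamma)a(\bar S)\ge(1-\e-\e\gamma)a(S)-Z\ge(1-\e)(1-\gamma)a(S)-Z .$$
Using $(1-\gamma)/(1+\gamma)\ge1-2\gamma$, and then \eqref{eq:dual} for $S$,
$$V(\bar S,\hat d)=(1-\e)\sum_j\hat d_j\lambda_j+a(\bar S)\ge\frac{(1-\e)(1-2\gamma)}{\e}\,V(S,\hat d)-\frac Z\e .$$
Taking expectations and using \eqref{eq:sample},
\begin{align*}
\E[V(\bar S,\hat d)]&\ge(1-\e)\OPT-2\gamma\,\OPT-\tfrac12\sqrt{\mu\,\OPT/\e}-\frac{330\mu}{\e\gamma}\\
&\ge(1-\e)\OPT-52\sqrt{\mu\,\OPT/\e}.
\end{align*}
By Lemma \ref{lem:basic}(b), $\LP(\bar S,\hat d,c)\ge V(\bar S,\hat d)-\mu$. Also $\LP(\bar S,\hat d,c)\le\OPT$, because an integral solution extends to an allocation with degrees $\hat d$. So, by Lemma \ref{lem:fill} applied given $S$, rounding and filling lose at most $\mu+2\sqrt{\mu\,\OPT}$. This is at most $3\sqrt{\mu\,\OPT/\e}$, since $\mu\le2\,\OPT$ and $\e\le1/2$.
\end{proof}

\subsubsection{Upper bound on the competitive ratio}
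The algorithm HideAndLearn hides a basestation $j_0$, sends the first $r$ users there, and runs $\mathrm{Learn}(r)$ on the modified instance. Each $j\ne j_0$ ends with degree $c_j\le\hat d_j$. By Proposition \ref{prop:learn} and \eqref{eq:hide}, on every instance,
\begin{equation}\label{eq:upper}
\E[\ALG]\ge\frac{m-1}m(1-\e)\OPT-55\sqrt{\mu\,\OPT/\e}.
\end{equation}
Suppose that the occupancy is at least $k\ge224^3$, and take $r=\lceil nk^{-1/3}\rceil$. Lemma \ref{lem:basic}(a) gives $n\ge k$, so $k^{-1/3}\le\e\le2k^{-1/3}$. Then \eqref{eq:upper} yields
$$\E[\ALG]\ge\frac{m-1}m\big(1-112k^{-1/3}\big)\OPT,$$
and the ratio is at most $\frac m{m-1}(1+224k^{-1/3})$. For $k<224^3$, use Theorem \ref{thm:const} and enlarge $K_2$. This proves the upper bound in Theorem \ref{thm:main}.

\subsubsection{Lower bound on the competitive ratio}
Since $\eta^*(m,k)$ is non-increasing in $k$, it is enough to treat integers $k$ larger than an absolute constant. We construct a random instance and bound the expected utility of every deterministic algorithm. The bound then holds for randomized algorithms by averaging.

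Let $\Delta=(12k)^{-1/3}$ and $D=2k^2$, and let $n\to\infty$ with $m$ and $k$ fixed. Choose a basestation $j^*$ and a sign $\sigma\in\{-1,1\}$ uniformly and independently. All utilities outside $j^*$ are zero. At $j^*$ there are three kinds of users.
\begin{itemize}
\item There are $D$ \emph{light} users, with utility $\frac1{2k}\one\{d\le D\}$.
\item There are $2k$ \emph{candidates}. Given $\sigma$, each is independently \emph{heavy} with probability $(1+\sigma\Delta)/2$. A heavy user has utility $\one\{d\le2k\}$, and the other candidates have utility zero.
\item All other users are \emph{null}, with utility zero.
\end{itemize}
These utilities have the form \eqref{eq:ts}, with rates $D$, $2k$ or $0$ and a step at rate $1$. We may tell the algorithm the kind of each arriving user.

Let $X$ be the number of heavy users. Then $\mu\le1$ and $\OPT\ge\max\{k,X\}$. So the occupancy is always at least $k$, and
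\begin{equation}\label{eq:lbopt}
\E[\OPT]\ge k(1+\Delta/2).
\end{equation}

With probability tending to $1$, the first $h=mD+1$ users are null. Condition on this event, which is independent of $j^*$, $\sigma$ and the choice of heavy users. The first $h$ decisions are then fixed, and they place more than $D$ users at some basestation. With probability $1/m$ this basestation is $j^*$, in which case $\ALG=0$. Now condition also on any other value of $j^*$.

Call the next $\lfloor\Delta(n-h)\rfloor$ arrivals the \emph{window}. Let $\mathcal E$ be the event that $j^*$ has degree at most $2k$ at the end of the window. Let $\Lambda$ be the number of light users arriving after the window, divided by $2k$.

If $\mathcal E$ fails, heavy users receive nothing and $\ALG\le k$. If $\mathcal E$ holds, then $\ALG\le1+X$ when the final degree of $j^*$ is at most $2k$, and $\ALG\le1+\Lambda$ otherwise. In all cases,
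$$\ALG\le k+k\Delta\sigma\one_{\mathcal E}+1+|X-k(1+\sigma\Delta)|+|\Lambda-k(1-\Delta)| .$$
Given $\sigma$, the variable $X$ has mean $k(1+\sigma\Delta)$ and variance at most $k/2$. The variable $\Lambda$ has mean $k(1-\Delta)+o(1)$ and variance at most $1/2$. Hence, for large $n$, the conditional expectation of $\ALG$ is at most
\begin{equation}\label{eq:lbalg}
k+\frac{k\Delta}2\big(\Pr(\mathcal E\mid\sigma=1)-\Pr(\mathcal E\mid\sigma=-1)\big)+3\sqrt k .
\end{equation}

The event $\mathcal E$ is determined by the observations in the window. The positions of the three kinds of users have the same law under both signs, and the window contains at most $2k\Delta$ candidates on average. The Kullback--Leibler divergence between the two laws of the observations is therefore at most
$$2k\Delta\cdot\Delta\ln\frac{1+\Delta}{1-\Delta}\le6k\Delta^3=\frac12 .$$
By Pinsker's inequality, the difference of probabilities in \eqref{eq:lbalg} is at most $1/2$. Since $\ALG\le3k$ always, removing the conditioning gives
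$$\E[\ALG]\le\frac{m-1}m\big(k(1+\Delta/4)+3\sqrt k\big)+o(1).$$
For large $k$ we have $3k^{-1/2}\le\Delta/8$. Comparing with \eqref{eq:lbopt},
$$\eta^*(m,k)\ge\frac m{m-1}\cdot\frac{1+\Delta/2}{1+3\Delta/8}\ge\frac m{m-1}\Big(1+\frac\Delta{10}\Big).$$
This completes the proof of Theorem \ref{thm:main}.

{\it Discussion:} The exponent $1/3$ comes from the choice of degrees, since Lemma \ref{lem:fill} has relative loss $O(k^{-1/2})$ when the optimal degrees are supplied. Keeping a cell small while observing a fraction $\Delta$ of the users can cost a fraction $\Delta$ of the utility. Detecting a relative advantage $\Delta$ requires observing a fraction of order $1/(k\Delta^2)$. The two costs balance at $\Delta=\Theta(k^{-1/3})$.

The sum-rate has occupancy at most $1$. For that utility alone, using Lemma \ref{lem:match} inside HideAndSeek already gives a ratio close to $em/(m-1)$, which our bounds do not improve.

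\subsection{Unequal sharing}
So far, all users have contributed equally to congestion. Suppose instead that user $i$ reveals a priority $\pi_i>0$ and receives the fraction $\pi_i/\sum_{l\in M_j}\pi_l$ of the time at its basestation $j$. A variant of the construction in \cite{BIK} shows that Theorem \ref{thm:const} does not extend to this model.

\begin{prop}\label{prop:unequal}
With arbitrary priorities and uniformly random order, every irrevocable online algorithm for maximizing the number of users with rate at least $1$ has competitive ratio $\Omega(\log n/\log\log n)$.
\end{prop}
\begin{proof}
Give every user rate $n$ at basestation $1$ and rate $0$ elsewhere. Let $\pi_i=n^{2g_i}$, where the labels $g_i$ are independent and uniform on $\{1,\ldots,n\}$. Offline, we can satisfy all users of the most frequent label. By the standard bound for $n$ balls in $n$ bins, their expected number is $\Omega(\log n/\log\log n)$.

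Only users with the largest label at basestation $1$ can be satisfied. In an online allocation, each of them except the first arrived with a label equal to the largest label then present there. At each arrival this happens with probability at most $1/n$. So $\E[\ALG]\le2$.
\end{proof}

\section{Reassignments}\label{sec:re}
We now allow the algorithm to move one earlier user at each arrival, as in \cite{TV}. Let $\eta^*_{\rm re}(m,k)$ be the corresponding optimal ratio. Since test users can be moved later, there is no need to hide a basestation, and half of the users can serve as the sample.

\noindent{\bf LearnAndMove Algorithm}
\begin{enumerate}
\item Place the first $r=\lfloor n/2\rfloor$ users arbitrarily, and compute $\hat d$ and $c$ as in $\mathrm{Learn}(r)$.
\item Find an assignment of the test users that attains $\LP(S,\hat d,\hat d-c)$ and has exactly $\hat d_j-c_j$ users at each $j$.
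\item Allocate the later users by $\mathrm{Fill}(\hat d,c)$. At each of the first $r$ of these arrivals, move one more test user to its place in that assignment.
\end{enumerate}

\begin{theorem}\label{thm:re}
For non-negative, non-increasing utilities and uniformly random order, LearnAndMove satisfies
$$\E[\ALG]\ge\OPT-98\sqrt{\mu\,\OPT}.$$
Moreover, $\eta^*_{\rm re}(m,k)=1+\Theta(k^{-1/2})$ for all $m\ge2$ and $k\ge1$, with absolute constants.
\end{theorem}
\begin{proof}
The final degrees are exactly $\hat d$. Since $\hat d_j-c_j\ge\e\hat d_j-1$, Lemma \ref{lem:basic}(b) shows that the test users receive at least $V(S,\hat d)-\mu$. Adding \eqref{eq:sample} and \eqref{eq:rest}, and using $1/3\le\e\le1/2$ and $\mu\le2\,\OPT$, the expected loss is at most
$$\Big(\frac1{2\sqrt2}+\sqrt2+55\sqrt3\Big)\sqrt{\mu\,\OPT}\le98\sqrt{\mu\,\OPT}.$$
This gives the upper bound on $\eta^*_{\rm re}$ for $k\ge196^2$, and Theorem \ref{thm:const} covers smaller $k$.

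For the lower bound, it is again enough to treat large integers $k$ and deterministic algorithms. Let $n=12k$, and make each user heavy independently with probability $1/6$. All utilities outside basestation $1$ are zero, and
$$u_{i1}(d)=\tfrac14+\one\{i\text{ is heavy and }d\le4k\}.$$
Then $\mu\le5/4$ and $3k\le\OPT\le15k$, so the occupancy is at least $k$. Let $X$ be the number of heavy users. If basestation $1$ has final degree $d>4k$, the utility is $d/4$. If $d\le4k$, the utility is at most $k+X$, and this value is attainable offline when $X\le4k$.

Let $X'$ and $X''$ count the heavy users among the first $11k$ and the last $k$ arrivals. By the central limit theorem, each of the events
$$|X'-11k/6|\le\sqrt k,\qquad 2\sqrt k\le X''-k/6\le3\sqrt k,\qquad X''-k/6\le-2\sqrt k$$
has probability bounded below by a positive absolute constant. Suppose that the first event holds. Let $d'$ be the degree of basestation $1$ after $11k$ arrivals. Its final degree differs from $d'$ by at most $2k$.

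If $d'>8k$, then $\ALG\le3k$, while $\OPT\ge3k+\sqrt k$ on the second event. If $d'\le8k$, then $\ALG\le\max\{k+X,5k/2\}$, which is at most $3k-\sqrt k$ on the third event. Since $X''$ is independent of $(X',d')$, we obtain $\E[\OPT-\ALG]=\Omega(\sqrt k)$. Together with $\OPT\le15k$, this proves the lower bound.
\end{proof}

{\it Discussion:} One reassignment per arrival removes the factor $m/(m-1)$ and improves the exponent from $1/3$ to $1/2$. Some loss remains because the last arrivals can change the best degrees when too few moves are left to respond.

\section{Conclusions}
Under uniformly random arrivals, online basestation allocation has a constant competitive ratio for every non-negative utility that does not increase with the degree. The maximum weight matching, which bounds the whole optimum for the sum-rate, controls the cost of learning the degrees in general. As the occupancy grows, the optimal ratio tends to $m/(m-1)$ without reassignment and to $1$ with one reassignment per arrival. We determined both rates of convergence up to absolute constants.

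The numerical constants have not been optimized, and the best ratio over all occupancies remains open. Our system is also closed. The model with departing users proposed in \cite{TV} is not addressed here.

\appendices
\section{Proof of Lemma \ref{lem:fine}}\label{app}
The proof is a chaining argument in the sense of Dudley \cite{Dud}, with approximating sets supplied by Lemma \ref{lem:code}. For $z\in\mathbb R^N$, write
$$\|z\|=\sum_i|z_i|,\qquad X(z)=\sum_{i\in S}z_i-\e\sum_{i\in N}z_i .$$
Let $P=\sum_jp_j$, $p_{\max}=\max_jp_j$, and $b_i=\max_j(v_{ij}(d_j)-\lambda_j)^+$. Then $b_i\le a_i(d,\lambda)\le b_i+q_i$. So it suffices to find $Z'\ge0$, not depending on $(d,\lambda)$, such that
\begin{equation}\label{eq:goal}
X(b)\le\e\gamma\|b\|+Z',\qquad\E[Z']\le330P/\gamma .
\end{equation}
The lemma then holds with $Z=Z'+\sum_iq_i$. Replacing $\lambda_j$ by $\min\{\lambda_j,p_j\}$ does not change $b$, so we assume $\lambda_j\le p_j$.

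By \cite[Theorem 4]{Hoe}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that for $z\in\{-1,0,1\}^N$ and $0<\beta\le1$,
\begin{equation}\label{eq:mgf}
\E[e^{\beta X(z)}]\le\exp\Big(\e\sum_i(e^{\beta z_i}-1-\beta z_i)\Big)\le e^{\e\beta^2\|z\|}.
\end{equation}
Set
$$\rho=\gamma/10,\qquad s=\frac1{\e\rho^2},\qquad\delta_\ell=4^{-\ell},\qquad\beta_\ell=2^{\ell-1}\rho .$$
Let $L$ be the largest integer with $\beta_L\le1$. Then $L\ge1$ and $\delta_L<\rho^2$.

{\it Codes.} Fix $\theta\in(0,p_{\max})$ and let $J_\theta=\{j:p_j>\theta\}$. For $1\le\ell\le L$, a level-$\ell$ code is a code on $J_\theta$ with block size $\lceil\delta_\ell s\rceil$ and thresholds
$$\tau_j=\theta(1+\delta_\ell t_j),\qquad t_j\in\{0,1,\ldots,\lfloor p_j/(\delta_\ell\theta)\rfloor\}.$$
Define its length to be
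$$H=\sum_{j\in J_\theta}\Big(\ln\frac{p_j}\theta+2\ln\Big(1+\frac1{\delta_\ell}\Big)+\delta_\ell n_j\Big).$$
There are at most $(p_j/\theta)(1+1/\delta_\ell)$ choices of $t_j$, and $\sum_{n_j\ge0}e^{-\delta_\ell n_j}\le1+1/\delta_\ell$. Hence the sum of $e^{-H}$ over all level-$\ell$ codes is at most $1$. At level $0$ there is a single code, of length $0$, which is decoded as the empty set.

Consider a pair of codes at levels $\ell$ and $\ell-1$, with lengths $H,H'$ and decoded sets $B,B'$. Put $z=\one_B-\one_{B'}$. Let
$$Y_\ell(\theta)=\sum\exp\big(\beta_\ell X(z)-\e\beta_\ell^2\|z\|-H-H'\big),$$
where the sum is over all such pairs. By \eqref{eq:mgf}, $\E[Y_\ell(\theta)]\le1$. Each term is at most the sum, and $\ln y\le y$. So every pair satisfies
\begin{equation}\label{eq:link}
X(z)\le\e\beta_\ell\|z\|+\frac{H+H'+Y_\ell(\theta)}{\beta_\ell}.
\end{equation}

{\it Approximation.} Now fix $(d,\lambda)$. Let
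$$A(\theta)=\{i:b_i>\theta\}=\bigcup_{j\in J_\theta}C_j(d_j,\theta+\lambda_j),\qquad\nu(\theta)=|A(\theta)| .$$
At level $\ell$, choose $t_j=\lfloor\lambda_j/(\delta_\ell\theta)\rfloor$. Then $\lambda_j+(1-\delta_\ell)\theta\le\tau_j\le\lambda_j+\theta$, and therefore
$$A(\theta)\subseteq\bigcup_{j\in J_\theta}C_j(d_j,\tau_j)\subseteq A((1-\delta_\ell)\theta).$$
Lemma \ref{lem:code} gives a level-$\ell$ code with decoded set $B_\ell(\theta)\supseteq A(\theta)$. Its excess $x_\ell(\theta)=|B_\ell(\theta)\setminus A(\theta)|$ and its length $H_\ell(\theta)$ satisfy
\begin{align*}
x_\ell(\theta)&\le\nu((1-\delta_\ell)\theta)-\nu(\theta)+\delta_\ell s|J_\theta|,\\
H_\ell(\theta)&\le\sum_{j\in J_\theta}\Big(\ln\frac{p_j}\theta+2\ln(1+4^\ell)+\delta_\ell\Big)+\frac{\nu((1-\delta_\ell)\theta)}s .
\end{align*}
All integrals below are over $\theta\in(0,p_{\max})$. We have
$$\int\nu(\theta)=\|b\|,\qquad\int\nu((1-\delta_\ell)\theta)\le\frac{\|b\|}{1-\delta_\ell},\qquad\int|J_\theta|=\int\sum_{j\in J_\theta}\ln\frac{p_j}\theta=P .$$
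Put $Q=\|b\|+sP$. Since $\delta_\ell\le1/4$ and $5/4+2\ln(1+4^\ell)\le9\ell/2$,
\begin{equation}\label{eq:int}
\int x_\ell\le\frac43\delta_\ell Q,\qquad\int H_\ell\le\frac92\ell P+\frac{4\|b\|}{3s}.
\end{equation}

{\it Summation.} Let $z_\ell(\theta)=\one_{B_\ell(\theta)}-\one_{B_{\ell-1}(\theta)}$, where $B_0(\theta)=\emptyset$. Then $\|z_1\|=\nu+x_1$, and $\|z_\ell\|\le x_\ell+x_{\ell-1}$ for $\ell\ge2$. In both cases, \eqref{eq:int} gives $\int\|z_\ell\|\le7\delta_\ell Q$. Since $A(\theta)\subseteq B_L(\theta)$,
$$X(\one_{A(\theta)})\le\sum_{\ell=1}^LX(z_\ell(\theta))+\e x_L(\theta).$$
The left side integrates to $X(b)$. Let $Y=\sum_{\ell=1}^L\beta_\ell^{-1}\int Y_\ell$, which does not depend on $(d,\lambda)$. By \eqref{eq:link} and \eqref{eq:int},
$$X(b)\le\sum_{\ell=1}^L\Big(7\e\beta_\ell\delta_\ell Q+\frac{9(2\ell-1)P}{2\beta_\ell}+\frac{8\|b\|}{3s\beta_\ell}\Big)+\frac43\e\rho^2Q+Y .$$
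We have $\sum_\ell\beta_\ell\delta_\ell\le\rho/2$, $\sum_\ell(2\ell-1)/\beta_\ell\le6/\rho$ and $\sum_\ell1/\beta_\ell\le2/\rho$. Also $\rho\le1/10$, $1/(s\rho)=\e\rho$ and $\e\rho Q=\e\rho\|b\|+P/\rho$. Therefore
$$X(b)\le4\e\rho Q+\frac{27P}\rho+\frac{16}3\e\rho\|b\|+Y\le10\e\rho\|b\|+\frac{31P}\rho+Y .$$
Finally, $\E[Y]\le2p_{\max}/\rho\le2P/\rho$. So \eqref{eq:goal} holds with $Z'=31P/\rho+Y$, and the lemma is proved.

\end{document}
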